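\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\II}{\mathbb{I}}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Case}[1]{\smallskip\noindent{\bf Case #1.}}

\begin{document}

\title{Implication of Conditional Mutual Independence:\\
A Characterization for Two Premises and Undecidability for Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo, Yeung, and Guo characterized the conditional mutual independencies (CMIs) that follow from a single CMI on discrete random variables with finite entropies. In the same setting, we study implication from a fixed number of premises. We obtain an explicit necessary and sufficient condition, checkable in polynomial time, for two arbitrary CMIs to imply a third. When it fails, there is a counterexample with at most six nonconstant variables. More generally, for premises consisting of $m$ CMIs and $k$ ordinary conditional independencies (CIs), a bounded number of nonconstant variables suffices if and only if $m\le1$ or $(m,k)=(2,0)$. Finally, we prove that implication from two CMIs and four CIs is undecidable, even if the groups of variables in each statement are disjoint.
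\end{abstract}

\section{Introduction}

Let $X_i$, $i\in N$, be finitely many discrete random variables, each of finite entropy. For $A\subseteq N$ we write $X_A=(X_i,\,i\in A)$, and $X_\emptyset$ is a constant. The statements we study are the following.

\begin{define}[Conditional Mutual Independence]
For subsets $C,Q_1,\ldots,Q_l$ of $N$, the conditional mutual independency (CMI) $(C,\langle Q_1,\ldots,Q_l\rangle)$ is valid for a joint distribution if
\[
\Pr\{X_{Q_1}=q_1,\ldots,X_{Q_l}=q_l\mid X_C=c\}=\prod_{i=1}^l\Pr\{X_{Q_i}=q_i\mid X_C=c\}
\]
for all $q_1,\ldots,q_l$ and all $c$ of positive probability. For $l=2$ it is called a conditional independency (CI) and is written $Q_1\perp Q_2\mid C$.
\end{define}

The sets may overlap, so functional dependence is included: $Q\perp Q\mid C$ says that $X_Q$ is a function of $X_C$. A CMI whose sets $C,Q_1,\ldots,Q_l$ are pairwise disjoint is called {\it disjoint}.

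\begin{define}[Implication]
The premises $K_1,\ldots,K_m$ imply the conclusion $K'$ if $K'$ is valid for every distribution for which all the premises are valid. A distribution that satisfies the premises and violates $K'$ is a counterexample. Its size is the number of nonconstant variables $X_i$.
\end{define}

The main theorem of Guo, Yeung, and Guo \cite[Theorem~IV.9]{GYG} settles the case of one premise: $K$ implies $K'$ exactly when $K'$ is a {\it sub-CMI} of $K$, a condition made up of inclusions between index sets. This raises two questions.
\begin{enumerate}
\item Which CMIs follow from two CMIs?
\item Is there a characterization for every fixed number of premises?
\end{enumerate}
To state the answers, let $\Imp(m,k)$ be the problem of deciding whether $m$ given CMIs and $k$ given CIs imply a given CMI. Here $m$ and $k$ are fixed, and $N$ is part of the input. We prove the following.
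\begin{itemize}
\item $\Imp(2,0)$ is solved by an explicit set-theoretic condition that can be checked in polynomial time (Theorem~\ref{thm-two}). No restriction is placed on the number of groups or on their overlaps. The problem solved in \cite{GYG} is the case in which one premise is vacuous.
\item Counterexamples of bounded size suffice for $\Imp(m,k)$ if and only if $m\le1$ or $(m,k)=(2,0)$ (Theorem~\ref{thm-size}). In these cases a polynomial-time algorithm exists, although for $m\le1$ our proof of its existence is not constructive.
\item $\Imp(m,k)$ is undecidable if $m\ge2$ and $m+k\ge6$, even for disjoint statements (Theorem~\ref{thm-six}). So there is no effective characterization for six premises. By the previous item, the hypothesis $m\ge2$ cannot be weakened.
\end{itemize}
We do not determine whether $\Imp(m,k)$ is decidable when $m\ge2$ and $3\le m+k\le5$.

On the positive side, implication has been characterized for unconditional independencies \cite{GPP} and for statements that involve all the variables \cite{GP,YLY}. The closest result to our first theorem, apart from \cite{GYG}, is due to Studen\'y \cite{Studeny}, who showed that the semigraphoid axioms yield all disjoint CIs implied by two disjoint CIs; see also Mat\'u\v{s} \cite{Matus}. That result does not apply to two CMIs, since a CMI with many groups is a conjunction of many CIs and may contain a functional dependency.

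On the negative side, Li \cite{Li23} and K\"uhne and Yashfe \cite{KY} proved that CI implication is undecidable. Li \cite{Li24} later proved the same for implication from two Bayesian network structures, and from two mutual independencies together with a list of functional dependencies \cite[Theorem~10]{Li24}. In all these results the premises comprise an unbounded number of statements, whereas we use six. The ideas that we borrow from these works are identified in Section~\ref{sec-six}.

Section~\ref{sec-pre} fixes notation and collects elementary facts. Sections~\ref{sec-two}, \ref{sec-size}, and~\ref{sec-six} lead to the three theorems in turn, and Section~\ref{sec-conc} discusses what is left open.

\section{Preliminaries}\label{sec-pre}

Consider the CMI $(C,\langle Q_1,\ldots,Q_l\rangle)$, and let $\II$ be the set of indices outside $C$ that occur in at least two of the $Q_i$. By \cite[Section~III]{GYG}, the CMI is valid if and only if $X_\II$ is a function of $X_C$ and the groups $Q_i\setminus(C\cup\II)$ are mutually independent given $X_C$. We therefore write every CMI as
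\[
K=(C;\ \II;\ P_1,\ldots,P_l),
\]
where the sets are pairwise disjoint and possibly empty. This stands for ``$X_\II$ is a function of $X_C$, and $X_{P_1},\ldots,X_{P_l}$ are mutually independent given $X_C$.'' The $P_i$ are the {\it blocks} of $K$, and $S=C\cup\II\cup P_1\cup\cdots\cup P_l$ is its {\it scope}. A CI has at most two blocks. To {\it delete} an index is to remove it from $N$ and from every set under discussion.

\begin{proposition}\label{prop-basic}
Let $K$ be a CMI with scope $S$.
\begin{itemize}
\item[a)] If $K$ is valid, then it stays valid when blocks are shrunk or merged, and $P\perp S\setminus P\mid C$ for every block $P$.
\item[b)] If $K$ is valid and $v\in S$, then $K$ with $v$ deleted is valid for the conditional distribution given any value of $X_v$.
\item[c)] If $X_v$ is constant, then deleting $v$ does not affect the validity of $K$.
\end{itemize}
\end{proposition}

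These facts hold because, given $X_C$, the distribution of $X_S$ is a product over the blocks, and conditioning on one coordinate preserves this form. Conditioning on an event of positive probability also keeps all entropies finite. We will freely use the chain rule in the form
\begin{equation}\label{chain}
A\perp B\cup B'\mid C\quad\Longleftrightarrow\quad A\perp B\mid C\ \mbox{ and }\ A\perp B'\mid B\cup C .
\end{equation}

For $a,b\notin D$, the CI $\{a\}\perp\{b\}\mid D$ is called {\it elementary} and is denoted by $(a,b|D)$. We allow $a=b$.

\begin{proposition}\label{prop-elem}
Every CMI $K'$ is equivalent to a set ${\cal E}(K')$ of at most $|N|^2$ elementary CIs, computable in polynomial time.
\end{proposition}

This is standard, and the set ${\cal E}(K')$ is written out in the Appendix. Consequently it is enough to treat elementary conclusions.

\section{Implication from Two CMIs}\label{sec-two}

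In this section, an {\it instance} consists of two premises $K_1,K_2$ and a conclusion $(a,b|D)$. We say that it {\it holds} if the premises imply the conclusion. The conditioning set, the set of repeated indices, and the scope of $K_t$ are $C_t$, $\II_t$, and $S_t$, and we put
\[
T=D\cup\{a,b\}.
\]
We first bring an instance into a reduced form. We then show that a reduced instance holds exactly when it is separated in the sense of Definition~\ref{def-sep}. Theorem~\ref{thm-two} combines the two steps.

\begin{define}[Reduction]\label{def-red}
Repeatedly carry out the first of the following steps that applies for some choice of $\{s,t\}=\{1,2\}$.
\begin{itemize}
\item[R1)] If $C_t\setminus S_s$ contains an index outside $D$, replace $K_t$ by the vacuous CMI $(\emptyset;\emptyset;N)$.
\item[R2)] If $C_t\setminus S_s$ contains an index of $D$, replace $K_s$ by $(C_s;\ \II_s;\ N\setminus(C_s\cup\II_s))$.
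\item[R3)] If $v\in D\cap S_1\cap S_2$, delete $v$.
\item[R4)] If $C_t=\emptyset$ and $v\in\II_t$, delete $v$, unless $v\in\{a,b\}$. In the latter case, stop and call the instance trivial.
\end{itemize}
An instance to which no step applies is called reduced.
\end{define}

No step adds an index to $C_1\setminus S_2$ or $C_2\setminus S_1$. Step R1 empties both sets, and R2 empties one of them. Also, R1 can only be the very first step. So the procedure makes at most $|N|$ deletions and at most two replacements. After one replacement some scope equals $N$, and after two replacements both do. A reduced instance satisfies
\begin{equation}\label{reduced}
C_1\cup C_2\subseteq S_1\cap S_2,\qquad D\cap S_1\cap S_2=\emptyset,\qquad C_t=\emptyset\ \Rightarrow\ \II_t=\emptyset .
\end{equation}
In particular, $D$ is disjoint from $C_1\cup C_2$. A trivial instance holds, because $X_a$ or $X_b$ is forced to be constant.

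\begin{lemma}\label{lem-red}
Consider one replacement or deletion in Definition~\ref{def-red}.
\begin{itemize}
\item[a)] If the new instance holds, so does the old one.
\item[b)] If the new instance has a counterexample with finite alphabets, so does the old one. The size is unchanged for a deletion and grows by at most one for a replacement.
\end{itemize}
\end{lemma}

\begin{proof}
Steps R1 and R2 weaken a premise, which gives a) for them. For R3, apply Proposition~\ref{prop-basic}b) to both premises and each value of $X_v$. For R4, the premises force $X_v$ to be constant, and Proposition~\ref{prop-basic}c) applies.

We turn to b). For a deletion, let the deleted variable be constant.

For R1, let $y\in C_t\setminus(S_s\cup D)$, and replace $X_y$ by the whole tuple $X_N$. All variables become functions of $X_{C_t}$, so the old $K_t$ is valid. The premise $K_s$ does not involve $y$. Since $y\notin D$, the quantity $I(X_a;X_b|X_D)$ does not decrease.

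For R2, let $y\in(C_t\cap D)\setminus S_s$, and let $\mu$ be the given counterexample. Let $P_1,\ldots,P_l$ be the blocks of the old $K_s$, let $P_0$ be the complement of its scope, and put
\[
\nu(x)=\mu(x_{C_s\cup\II_s})\prod_{i=0}^l\mu(x_{P_i}|x_{C_s}).
\]
The distribution $\nu$ satisfies the old $K_s$ and has the same one-dimensional marginals as $\mu$. It is positive wherever $\mu$ is. As the alphabets are finite, $\nu=\epsilon\mu+(1-\epsilon)\mu'$ for some $0<\epsilon<1$ and some distribution $\mu'$. With probability $\epsilon$, draw $X_N$ from $\mu$ and replace $X_y$ by $(0,X_y)$. Otherwise, draw $X_N$ from $\mu'$ and replace $X_y$ by $(1,X_N)$.

The old $K_s$ is valid because it does not involve $y$. Given a value of the new $X_{C_t}$, the other variables either follow the corresponding conditional distribution of $\mu$ or are all constant. Hence $K_t$ is valid. Since $y\in D$, the new value of $I(X_a;X_b|X_D)$ is $\epsilon$ times its value under $\mu$, so it is positive.
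\end{proof}

\begin{define}[Separation]\label{def-sep}
A reduced instance is separated if, possibly after interchanging $K_1$ with $K_2$ and possibly $a$ with $b$, we have $C_2=\emptyset$, the index $a$ lies in a block $Q$ of $K_2$, and one of the following holds:
\begin{itemize}
\item[i)] $b\notin Q$ and $T\subseteq S_2$;
\item[ii)] $Q\cap C_1=\emptyset$ and $a\in\II_1$;
\item[iii)] $Q\cap C_1=\emptyset$, $b\notin Q$, and $T\subseteq S_2\cup\II_1$;
\item[iv)] $Q\cap C_1=\emptyset$, $a$ lies in a block $P$ of $K_1$, $b\notin P\cap Q$, $T\subseteq S_1$, and $T\cap P\subseteq S_2$;
\item[v)] $Q\cap C_1=\emptyset$, $a$ lies in a block $P$ of $K_1$, $b\notin P\cap Q$, $T\subseteq S_2\cup\II_1$, and $T\cap Q\subseteq S_1$.
\end{itemize}
\end{define}

\begin{lemma}\label{lem-sound}
Every separated instance holds.
\end{lemma}

\begin{proof}
Let $K_1$ and $K_2$ be valid. By \eqref{chain}, it suffices to find a set $A$ with $a\in A$, $b\notin A$, and $A\perp T\setminus A$. Under i), take $A=Q$.

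Under the other conditions, $C_1\subseteq S_2\setminus Q$ by \eqref{reduced}. Since $X_{\II_1}$ is a function of $X_{C_1}$, the premise $K_2$ gives
\begin{equation}\label{Qind}
Q\perp(S_2\setminus Q)\cup\II_1 .
\end{equation}
Under ii), this makes $X_a$ independent of itself, hence constant, and the conclusion is valid. Under iii), take $A=Q$.

Under iv), let $A=P\cap Q$ and $B=(P\cap S_2)\setminus Q$. Then $A\perp B\cup C_1$ by $K_2$, and $A\perp S_1\setminus P\mid B\cup C_1$ by $K_1$. So $A\perp B\cup(S_1\setminus P)$, and the last set contains $T\setminus A$.

Under v), let $A=P\cap Q$ and $B=(Q\cap S_1)\setminus P$. Then $A\perp C_1$ by $K_2$, and $A\perp B\mid C_1$ by $K_1$, so $A\perp B$. As $A\cup B\subseteq Q$, \eqref{Qind} now gives $A\perp B\cup(S_2\setminus Q)\cup\II_1$. The last set again contains $T\setminus A$.
\end{proof}

For the converse we adapt the parity distributions of \cite{GPP}. Consider a reduced instance with $C_2=\emptyset$, so that $S_2$ is the union of the blocks of $K_2$. An {\it anchor} of $v\in\{a,b\}$ is an index $c\in C_1$ such that either $v\notin S_2$, or $v$ and $c$ lie in the same block of $K_2$. We allow $c=v$.

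\begin{lemma}\label{lem-parity}
Consider a reduced instance with $C_2=\emptyset$ and $a\ne b$, and let $\{a,b\}\subseteq M\subseteq T$. Suppose that each $v\in M$ is declared to be of one of two kinds:
\begin{itemize}
\item bare, in which case $v\notin\II_1$ and $G_v=\{v\}$;
\item anchored, in which case $v\in\{a,b\}$ and $G_v=\{v,c\}$ for an anchor $c$ of $v$.
\end{itemize}
Assume the following two conditions:
\begin{itemize}
\item[1)] some bare index is outside $S_1$, or all bare indices (if any) lie in one block of $K_1$;
\item[2)] some bare index is outside $S_2$, or all the sets $G_v\cap S_2$ lie in one block of $K_2$.
\end{itemize}
Then there is a counterexample with finite alphabets that is constant outside $\bigcup_{v\in M}G_v$.
\end{lemma}

\begin{proof}
Let $(U_v,\,v\in M)$ be uniform on the binary vectors of even weight, so that any $|M|-1$ of these bits are mutually independent. Put $X_i=(U_v:\,i\in G_v)$.

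The variable $X_{C_1}$ is a collection of bits that includes every anchored bit. The indices of $\II_1$ carry only anchored bits, so $X_{\II_1}$ is a function of $X_{C_1}$. A bit missing from $X_{C_1}$ is bare and is carried by a single index. Under the first alternative of 1), the bits occurring in $X_{S_1}$ are mutually independent. Under the second, at most one block of $K_1$ is not a function of $X_{C_1}$. In both cases $K_1$ is valid.

Each $G_v$ meets at most one block of $K_2$. Under the first alternative of 2), the bits occurring in $X_{S_2}$ are mutually independent. Under the second, at most one block is nonconstant. So $K_2$ is valid.

Since $D\cap C_1=\emptyset$, the variable $X_D$ consists of the bits $U_v$ with $v\in M\setminus\{a,b\}$. Given these bits, $U_a$ is uniform and $U_a+U_b$ is known. Hence $I(X_a;X_b|X_D)\ge\log2$.
\end{proof}

\begin{lemma}\label{lem-complete}
A reduced instance that is not separated has a counterexample with finite alphabets and size at most $6$. The bound is $5$ if some scope equals $N$, and $4$ if both do.
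\end{lemma}

\begin{proof}
Variables that are not mentioned are constant, and bits are uniform and added modulo $2$. If there are $c_1\in C_1$ and $c_2\in C_2$, let $X_a,X_b,X_{c_1},X_{c_2}$ all equal the same bit. This is a counterexample, since $X_D$ is constant. So we may assume $C_2=\emptyset$.

We record two facts about an index $v\in\{a,b\}$ that has no anchor.
\begin{itemize}
\item[(F1)] If $C_1\ne\emptyset$ or $v\in S_2$, then $v$ lies in a block of $K_2$ that is disjoint from $C_1$.
\item[(F2)] $v\notin C_1\cup\II_1$.
\end{itemize}
Fact (F1) follows from the definition of an anchor. For (F2), an index of $C_1$ is its own anchor. If $v\in\II_1$, then $C_1\ne\emptyset$ by \eqref{reduced}, and (F1) would give condition ii).

Suppose that $a=b$. If $a$ has an anchor $c$, let $X_a=X_c$ be a bit. If not, let $X_a$ alone be a bit and use (F2). Either choice is a counterexample. From now on $a\ne b$, and whenever we name a set $M$ we apply Lemma~\ref{lem-parity} to it.

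\Case{1} $T\not\subseteq S_2\cup\II_1$ and $T\not\subseteq S_1$.

Choose $v\in T\setminus(S_2\cup\II_1)$ and $v'\in T\setminus S_1$, not necessarily distinct. Take $M=\{a,b,v,v'\}$ with $v$ and $v'$ bare. Every other member is anchored if it has an anchor, and bare otherwise, as (F2) permits.

\Case{2} $T\not\subseteq S_2\cup\II_1$ and $T\subseteq S_1$.

Suppose first that $a$ and $b$ both have anchors. Any $v\in T\setminus(S_2\cup\II_1)$ lies in a block of $K_1$, because $C_1\subseteq S_2$. Take $M=\{a,b,v\}$ with $v$ as its only bare member. Otherwise we may assume that $a$ has no anchor. By (F2), $a$ lies in a block $P$ of $K_1$.

\Case{2a} $b\in P$, or $b$ has an anchor.

If there is $v\in(T\cap P)\setminus S_2$, take $M=\{a,b,v\}$, where the members in $P$ are bare and $b$ is anchored if $b\notin P$. Otherwise $T\cap P\subseteq S_2$. By (F1), $a$ then lies in a block $Q$ of $K_2$ disjoint from $C_1$. As iv) fails, $b\in P\cap Q$. Take $M=\{a,b\}$ with both members bare.

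\Case{2b} $b\notin P$, and $b$ has no anchor.

By (F2), $b$ lies in another block $P'$ of $K_1$. There is some $c\in C_1$, for otherwise i) would hold with the premises interchanged. By (F1), $a$ and $b$ lie in blocks of $K_2$ disjoint from $C_1$. Condition iv) fails for both orders of $a$ and $b$, so there are $d\in(T\cap P)\setminus S_2$ and $d'\in(T\cap P')\setminus S_2$. Both belong to $D$. Let $X_a,X_b,X_c$ be independent bits, and put
\[
X_d=X_a+X_c,\qquad X_{d'}=X_b+X_c .
\]
Given $X_c$, the pairs $(X_a,X_d)$ and $(X_b,X_{d'})$ are independent, so $K_1$ is valid. The variables indexed by $S_2$ are mutually independent, so $K_2$ is valid. Given $X_D$, the bit $X_a$ is uniform and $X_a+X_b$ is known, so the conclusion fails.

\Case{3} $T\subseteq S_2\cup\II_1$.

\Case{3a} One of $a,b$, say $a$, has no anchor.

By (F2) and (F1), $a$ lies in a block $Q$ of $K_2$ disjoint from $C_1$. As iii) fails, $b\in Q$, so $b$ has no anchor either. If there is $v\in(T\cap Q)\setminus S_1$, take $M=\{a,b,v\}$ with all members bare. Otherwise $T\cap Q\subseteq S_1$, and $a$ lies in a block $P$ of $K_1$ by (F2). As v) fails, $b\in P\cap Q$. Take $M=\{a,b\}$ with both members bare.

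\Case{3b} Both $a$ and $b$ have anchors.

If they have a common anchor, take $M=\{a,b\}$ with both members anchored there. If not, they lie in different blocks of $K_2$, and so do their anchors $c$ and $c'$. As i) fails, there is $d\in D\setminus S_2$. For independent bits $U,U'$, put
\[
X_a=X_c=U,\qquad X_b=X_{c'}=U',\qquad X_d=U+U' .
\]
All variables are functions of $X_{C_1}$, so $K_1$ is valid. The premise $K_2$ is valid because $d\notin S_2$, and $I(X_a;X_b|X_D)=\log2$.

\smallskip
It remains to count. The size is at most $6$ in Case~1 and at most $5$ elsewhere, and Case~1 cannot occur if some scope equals $N$. If both scopes equal $N$, then $D=\emptyset$ by \eqref{reduced}. The constructions then use only $a$, $b$, and at most two indices of $C_1\cup C_2$.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{thm-two}
Let $K_1$, $K_2$, and $K'$ be arbitrary CMIs. Then $K_1$ and $K_2$ imply $K'$ if and only if, for every $(a,b|D)\in{\cal E}(K')$, the reduction of $(K_1,K_2,(a,b|D))$ ends in a trivial or a separated instance. This can be checked in polynomial time. If the implication fails, it has a counterexample with finite alphabets and size at most $6$.
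\end{theorem}

\begin{proof}
By Proposition~\ref{prop-elem}, consider one elementary conclusion. If the reduction ends in a trivial or a separated instance, the implication holds by Lemmas~\ref{lem-sound} and~\ref{lem-red}a). Otherwise, let $j\le2$ be the number of replacements made. At least $j$ scopes of the reduced instance equal its index set, so Lemma~\ref{lem-complete} gives a counterexample of size at most $6-j$. Lemma~\ref{lem-red}b) turns it into a counterexample of size at most $6$ for the original instance. The test involves at most $|N|^2$ reductions, each with $O(|N|)$ steps.
\end{proof}

\begin{example}
Let $K_1=(\{1,2\};\{3\};\{4\},\{5\},\{6\})$ and $K_2=(\emptyset;\emptyset;\{1\},\{2\},\{4,5,6\})$. With the conclusion $(4,5|\{3\})$, the instance is reduced and satisfies v) for $P=\{4\}$ and $Q=\{4,5,6\}$. So the implication holds, although neither premise suffices alone. With the conclusion $(1,2|\{3\})$, the instance is reduced but not separated, and Case~3b gives the counterexample $X_3=X_1+X_2$.
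\end{example}

\section{Size of Counterexamples}\label{sec-size}

We say that $\Imp(m,k)$ has {\it bounded counterexamples} if there is a constant, independent of $N$, such that every failing implication has a counterexample of at most that size. In this section we find all pairs $(m,k)$ with this property. The first lemma extends to one CMI the device of merging indices that play the same roles in all statements (cf.\ \cite{Studeny,Matus}).

\begin{lemma}\label{lem-kernel}
Consider an instance of $\Imp(1,k)$ with an elementary conclusion, and let $\tau=5^{k+1}$. In polynomial time one can find $N'\subseteq N$ with $|N'|\le\tau(2^\tau+3)$ such that deleting $N\setminus N'$ does not change the answer.
\end{lemma}

\begin{proof}
Each of the $k$ CI premises, and also the conclusion, divides $N$ into five parts: $C$, $\II$, $P_1$, $P_2$, and the complement of the scope. The {\it type} of an index is the list of the parts that contain it, so there are at most $\tau$ types.

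Let $K=(C;\II;P_1,\ldots,P_l)$ be the remaining premise, with scope $S$. The {\it profile} of a block is the set of types occurring in it. Select one block of each profile that occurs. In every selected block, and in each of $C$, $\II$, and $N\setminus S$, select one index of each type that occurs there. The selected indices form $N'$.

There is a type-preserving map $\pi:N\to N'$ that sends each of $C$, $\II$, $N\setminus S$ into itself and each block into the selected block with the same profile. Given a counterexample on $N$, put $X'_v=X_{\pi^{-1}(v)}$ for $v\in N'$. Every part $A$ of a CI premise or of the conclusion satisfies $\pi^{-1}(A\cap N')=A$, so these statements keep their truth values. The restriction of $K$ to $N'$, applied to $X'$, is $K$ with some blocks merged, and is therefore valid. Hence $X'$ is a counterexample on $N'$. Conversely, a counterexample on $N'$ extends to $N$ by constants.
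\end{proof}

With a second CMI and a single CI, the premises can describe an arbitrary bipartite graph.

\begin{lemma}\label{lem-graph}
Consider a simple bipartite graph with sides $A,B$ and edge set $E$, and let $E(u)$ be the set of edges at the vertex $u$. On $N=A\cup B\cup E$, take the premises
\[
K_1=(B;\ \emptyset;\ \{u\}\cup E(u),\ u\in A),\qquad
K_2=(A;\ \emptyset;\ \{v\}\cup E(v),\ v\in B),\qquad A\perp B .
\]
For distinct vertices $a$ and $b$, they imply $(a,b|E)$ if and only if no path joins $a$ and $b$.
\end{lemma}

\begin{proof}
Let the premises be valid. By $K_1$ and $A\perp B$, we have $p(x_A|x_B)=\prod_{u\in A}p(x_u)$. The same holds with the sides interchanged, so all vertex variables are mutually independent. Moreover,
\[
p(x_E|x_A,x_B)=\prod_{u\in A}p(x_{E(u)}|x_u,x_B)=\prod_{v\in B}p(x_{E(v)}|x_A,x_v).
\]
The edges of one set $E(u)$ lie in different sets $E(v)$. Hence all edge variables are mutually independent given $(X_A,X_B)$. For an edge $e=uv$, the probability $p(x_e|x_A,x_B)$ depends on the vertex values only through $(x_u,x_B)$, and also only through $(x_A,x_v)$. The support of the vertex variables is a Cartesian product, so it depends on them only through $(x_u,x_v)$. Thus
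\[
p(x)=\prod_{u\in A\cup B}p(x_u)\prod_{e=uv\in E}p(x_e|x_u,x_v).
\]
Different connected components are therefore independent, which proves the ``if'' part.

Now let a path join $a$ and $b$. Give its vertices independent uniform bits, give each of its edges the sum modulo $2$ of the bits at its ends, and let all other variables be constant. Given $X_B$, the block $\{u\}\cup E(u)$ is a function of $X_u$. So $K_1$ is valid, and similarly $K_2$ is. Clearly $A\perp B$. Given $X_E$, the bit $X_a$ is uniform and $X_a+X_b$ is known, so the conclusion fails.
\end{proof}

\begin{theorem}\label{thm-size}
$\Imp(m,k)$ has bounded counterexamples if and only if $m\le1$ or $(m,k)=(2,0)$. For each such pair, there exists a polynomial-time algorithm for $\Imp(m,k)$.
\end{theorem}

\begin{proof}
The pair $(2,0)$ is covered by Theorem~\ref{thm-two}. Let $m\le1$. Proposition~\ref{prop-elem} and Lemma~\ref{lem-kernel} bound the size of a counterexample. They also reduce every instance, in polynomial time, to at most $|N|^2$ members of a fixed finite list of instances (up to renaming indices). The answers for this list form a finite table, which can be built into an algorithm.

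In all other cases $m\ge2$ and $m+k\ge3$. Since a CI is a CMI and vacuous premises can be added, $\Imp(m,k)$ contains $\Imp(2,1)$. Apply Lemma~\ref{lem-graph} to a path with $n$ edges and ends $a,b$. The implication fails. If a counterexample had a constant edge variable, deleting that edge would give a counterexample for a graph in which $a$ and $b$ are not joined. This contradicts the lemma. So every counterexample has size at least $n$.
\end{proof}

\begin{remark}
For $m\le1$, the table depends on $k$, and the proof gives no procedure for computing it. For $(m,k)=(2,0)$, the algorithm is the explicit one of Theorem~\ref{thm-two}.
\end{remark}

\section{Implication from Six CMIs}\label{sec-six}

We first show that two CMIs and four CIs can express a system with arbitrarily many functional dependencies (Lemma~\ref{lem-six}). We then encode the word problem for finite semigroups in such a system (Lemmas~\ref{lem-tight} to~\ref{lem-refute}).

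Our intermediate problem is a restricted form of the one in \cite[Theorem~10]{Li24}. We need each variable to be the subject of only one functional dependency, and we need linear counterexamples, so we give a separate reduction. The use of sufficient statistics to obtain functional dependence from disjoint CIs is taken from \cite{Li24}, where cyclic comparisons of the sizes of variables are also used. Reductions from semigroup word problems appear in \cite{Herrmann,Li23}, and the use of three copies of one set to compose maps follows the Dowling groupoids of \cite{KY}.

\begin{define}\label{def-system}
A functional system consists of a finite set $W$, subsets $W_1,W_2\subseteq W$, and a set of parents $\pa(w)\subseteq W\setminus\{w\}$ for each $w\in W$. A solution is a family $(\xi_w,\,w\in W)$ of discrete random variables with finite entropies such that
\begin{itemize}
\item[1)] each $\xi_w$ is a function of $\xi_{\pa(w)}$;
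\item[2)] the variables $\xi_w$, $w\in W_1$, are mutually independent, and so are the variables $\xi_w$, $w\in W_2$.
\end{itemize}
\end{define}

\begin{define}\label{def-query}
A query is a pair $(o,D)$, where $D\subseteq W$ and $o\in W\setminus D$ is a parent of some element. It is true if $\xi_o$ is a function of $\xi_D$ in every solution. It is linearly refutable if there are a finite vector space $F$ over ${\rm GF}(2)$ and linear maps $\theta_{vw}:F\to F$ such that
\[
{\cal C}=\Big\{x\in F^W:\ x_w=\sum_{v\in\pa(w)}\theta_{vw}x_v\ \mbox{ for all }w\in W\Big\}
\]
projects onto $F^{W_1}$ and onto $F^{W_2}$, and contains a vector with $x_D=0$ and $x_o\ne0$.
\end{define}

Given a system and a query, let $E=\{(v,w):v\in\pa(w)\}$. Let $\Out(w)$ and $\In(w)$ be the sets of pairs in $E$ whose first and second entry, respectively, is $w$. These two sets are disjoint. Fix $\eta\in\Out(o)$. The index set is $N=W\cup E\cup\{Y,Z\}$, where $Y$ and $Z$ are two new indices that also denote their random variables. The premises are
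\begin{equation}\label{six}
\begin{array}{ll}
K_1=(\{Y\};\ \emptyset;\ \{w\}\cup\Out(w),\ w\in W),\qquad &
K_2=(\{Z\};\ \emptyset;\ \{w\}\cup\In(w),\ w\in W),\\[1mm]
K_3:\ E\perp\{Z\}\mid W\cup\{Y\}, & K_4:\ W\perp\{Y\}\mid E\cup\{Z\},\\[1mm]
K_5:\ W_1\perp\{Z\}\mid\{Y\}, & K_6:\ W_2\perp\{Z\}\mid\{Y\},
\end{array}
\end{equation}
and the conclusion is $K'=(o,\eta\,|\,D\cup\{Y,Z\})$. All seven statements are disjoint.

\begin{lemma}\label{lem-six}
If the query is true, then $K_1,\ldots,K_6$ imply $K'$. If it is linearly refutable, then there is a counterexample with finite alphabets.
\end{lemma}

\begin{proof}
Let the premises be valid. Fix a value of $(Y,Z)$ of positive probability, and work with the conditional distribution given this value. By $K_3$ and $K_1$, and by $K_4$ and $K_2$, respectively,
\begin{align}
p(x_E|x_W)&=\prod_{w\in W}p(x_{\Out(w)}|x_w),\label{out}\\
p(x_W|x_E)&=\prod_{w\in W}p(x_w|x_{\In(w)}).\label{in}
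\end{align}
Let $\xi_w$ be the conditional distribution of $X_{\Out(w)}$ given $X_w$, viewed as a random variable. It is a function of $X_w$, so it is discrete and has finite entropy. We claim that $(\xi_w)$ is a solution.

By $K_5$ and $K_1$, the $X_w$ with $w\in W_1$ are mutually independent. By $K_6$ and $K_1$, so are those with $w\in W_2$. This gives 2) of Definition~\ref{def-system}.

By \eqref{out}, $\xi_w$ is also the conditional distribution of $X_{\Out(w)}$ given $(X_w,X_{\In(w)})$. By \eqref{in}, $\{w\}\perp\Out(w)\mid\In(w)$. Hence $\xi_w=\phi_w(X_{\In(w)})$ almost surely, for some function $\phi_w$. Now condition on any value of $X_W$. Then $\xi_w$ is fixed, so it is the value that $\phi_w$ takes on the whole support of the conditional distribution of $X_{\In(w)}$. By \eqref{out}, that distribution is a product of marginals of the $\xi_v$, $v\in\pa(w)$. Therefore $\xi_{\pa(w)}$ determines $\xi_w$, and the claim follows.

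If the query is true, then $\xi_o$ is a function of $\xi_D$, hence of $X_D$. By \eqref{out}, the conditional distribution of $X_\eta$ given $X_W$ is then a function of $X_D$. So $X_\eta$ and $X_o$ are independent given $X_D$. This holds for every value of $(Y,Z)$, and thus $K'$ is valid.

Now suppose that the query is linearly refutable. Let $X_{W\cup E}$ be uniform on $F^{W\cup E}$, and put
\[
Y=\big(X_{(v,w)}-X_v\big)_{(v,w)\in E},\qquad
Z=\Big(X_w-\sum_{v\in\pa(w)}\theta_{vw}X_{(v,w)}\Big)_{w\in W}.
\]
Each coordinate of $Y$ involves only one block of $K_1$, so these blocks remain mutually independent given $Y$. The same argument gives $K_2$. Next, $X_E$ is a function of $(X_W,Y)$, and $X_W$ is a function of $(X_E,Z)$, which gives $K_3$ and $K_4$. Given $(Y,Z)$, the vector $X_W$ is uniform on a coset of ${\cal C}$. Hence $X_{W_1}$ and $X_{W_2}$ are each uniform given $(Y,Z)$, which gives $K_5$ and $K_6$. Finally, $X_\eta-X_o$ is a coordinate of $Y$, so
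\[
I(X_o;X_\eta|X_D,Y,Z)=H(X_o|X_D,Y,Z).
\]
This is positive because ${\cal C}$ contains a vector with $x_D=0$ and $x_o\ne0$.
\end{proof}

The source of undecidability is the following theorem.

\begin{proposition}[Gurevich \cite{Gurevich}]\label{prop-gur}
No algorithm decides, given finitely many equations between nonempty words and one further such equation, whether the former imply the latter in all finite semigroups.
\end{proposition}

As in \cite[Section~III]{Li23}, we introduce letters for the prefixes of all the words and identify letters that are required to be equal. An instance then consists of a finite alphabet $\Sigma$, a set $R$ of triples $(x,y,z)\in\Sigma^3$ standing for the equations $yx=z$, and a conclusion $g=h$ with $g,h\in\Sigma$. We add a new letter $e$ and the triples $(x,e,x)$ and $(e,x,x)$ for all $x\in\Sigma$, including $x=e$. This does not change the answer, because an identity can be adjoined to any finite semigroup.

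From $(\Sigma,R,g,h)$ we build a directed graph. It consists of three disjoint directed paths $L_1,L_2,L_3$, whose arcs are called {\it path arcs}, and some {\it cross arcs} between them. The nodes of $L_p$ come in the following order, the order within each group being arbitrary:
\begin{enumerate}
\item an {\it entry node} $[q,x,p]$ for each $q\in\{1,2,3\}\setminus\{p\}$ and $x\in\Sigma$;
\item if $p=1$, two {\it test nodes} $t_g$ and $t_h$;
\item a {\it relation node} $[p,q,r;x,y,z]$ for each $(q,r)$ with $\{p,q,r\}=\{1,2,3\}$ and each $(x,y,z)\in R$.
\end{enumerate}
Each path has at least two relation nodes. Let $o_p$ be the last node of $L_p$. For $p\ne q$ and $x\in\Sigma$, there is a cross arc from $o_p$ to $[p,x,q]$. Let $\gamma_x^{pq}$ be the path from $o_p$ to $o_q$ that takes this cross arc and then follows $L_q$.

Each node $f$ of $L_p$ has a {\it diagram} $\Delta_f$. This is the subgraph consisting of the part of $L_p$ from $f$ to $o_p$, together with
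\begin{itemize}
\item nothing else, if $f$ is an entry node;
\item $\gamma_g^{12}$ if $f=t_g$, and $\gamma_h^{12}$ if $f=t_h$;
\item $\gamma_x^{pq}$, $\gamma_y^{qr}$, and $\gamma_z^{pr}$, if $f=[p,q,r;x,y,z]$.
\end{itemize}
A diagram meets each of the three paths in a final segment, which may be empty. For an arc $\alpha$, and for the first node $j$ of one of the three paths, put
\[
B_\alpha=\{f:\ \Delta_f\mbox{ contains an end of }\alpha\mbox{ but not }\alpha\},\qquad B_j=\{f:\ j\in\Delta_f\}.
\]

The functional system has two elements $U_j$ and $V_j$ for each node $j$, and we use the same symbols for the variables of a solution. The set $W_1$ consists of all the $U_j$, and $W_2$ of all the $V_j$. We write $U$ and $V$ for the two tuples, and $U_{-j}$ for $U$ without $U_j$. The parents are as follows:
\begin{equation}\label{parents}
\begin{array}{lll}
V_j: & U_{B_j} & \mbox{if $j$ is the first node of its path};\\
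V_j: & V_i,\ U_{B_\alpha} & \mbox{if $\alpha=(i,j)$ is a path arc};\\
U_j: & V_j,\ V_i,\ U_{B_\alpha\setminus\{j\}}\quad & \mbox{if $j$ is an entry node and $\alpha=(i,j)$ is its cross arc};\\
U_j: & V_j,\ U_{-j} & \mbox{if $j$ is not an entry node}.
\end{array}
\end{equation}
The query is
\begin{equation}\label{query}
o=V_{o_2},\qquad D=\{V_{o_1}\}\cup\{U_f:\ f\ne t_g,t_h\}.
\end{equation}
The element $o$ is a parent of $U_{[2,e,1]}$, as Definition~\ref{def-query} requires.

The idea is that when $U_f$ alone varies, the values of the $V_j$ propagate along $\Delta_f$ by maps that do not depend on $f$. The next lemma supplies these maps.

\begin{lemma}\label{lem-tight}
In every solution of \eqref{parents}:
\begin{itemize}
\item[a)] each $V_j$ is a function of $U$ and is independent of $U_{-j}$;
\item[b)] for every path arc or cross arc $\alpha=(i,j)$, the variable $V_j$ is a function of $(V_i,U_{B_\alpha})$.
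\end{itemize}
\end{lemma}

\begin{proof}
Induction along each path, using the first two lines of \eqref{parents}, shows that $V$ is a function of $U$. The diagram of an entry node $j$ stays within its own path. So the same induction shows that $V_i$ is a function of $U_{-j}$ whenever $j$ is an entry node and $i$ lies on another path. By the last two lines of \eqref{parents}, $U_j$ is therefore a function of $(V_j,U_{-j})$ for every node $j$. Hence
\begin{equation}\label{tight}
H(U_j)=H(U_j|U_{-j})\le H(V_j|U_{-j})\le H(V_j).
\end{equation}
On the other hand, $\sum_jH(V_j)=H(V)\le H(U)=\sum_jH(U_j)<\infty$. So equality holds throughout \eqref{tight} for every $j$, which proves a).

For a path arc, b) is part of \eqref{parents}. For a cross arc, let $\Theta=(V_i,U_{B_\alpha\setminus\{j\}})$. This is a function of $U_{-j}$, so it is independent of $U_j$, and by a) it is independent of $V_j$. Since $U_j$ is a function of $(V_j,\Theta)$,
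\[
H(V_j|U_j,\Theta)=H(V_j,U_j|\Theta)-H(U_j|\Theta)=H(V_j)-H(U_j)=0 .
\]
As $j\in B_\alpha$, this proves b).
\end{proof}

\begin{lemma}\label{lem-true}
If $R$ implies $g=h$ in all finite semigroups, then the query \eqref{query} is true.
\end{lemma}

\begin{proof}
Take a solution. The support $\Omega$ of $U$ is the Cartesian product of the supports of the $U_j$. We regard $V_j$ as a function on $\Omega$, with range ${\cal V}_j$. Let $u',u''\in\Omega$ agree outside the coordinates $t_g,t_h$ and satisfy $V_{o_1}(u')=V_{o_1}(u'')$. We must show that $V_{o_2}(u')=V_{o_2}(u'')$.

Let $u^\circ\in\Omega$ agree with $u''$ at $t_g$ and with $u'$ elsewhere. Let $\Omega_f$ be the set of points of $\Omega$ that agree with $u^\circ$ outside the coordinate $f$. Then $u'\in\Omega_{t_g}$ and $u''\in\Omega_{t_h}$. By Lemma~\ref{lem-tight}a),
\begin{equation}\label{onto}
V_f(\Omega_f)={\cal V}_f\quad\mbox{for every node }f .
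\end{equation}
For each arc $\alpha=(i,j)$, take the function in Lemma~\ref{lem-tight}b) and fix its second argument at $u^\circ_{B_\alpha}$. Extending it arbitrarily where it is undefined, we obtain a map $\psi_\alpha:{\cal V}_i\to{\cal V}_j$. If $\alpha$ belongs to $\Delta_f$, then $f\notin B_\alpha$. Hence
\begin{equation}\label{propagate}
V_j(u)=\psi_\alpha(V_i(u))\quad\mbox{for all $u\in\Omega_f$ and all arcs $\alpha=(i,j)$ of $\Delta_f$}.
\end{equation}

For a node $f$ of $L_p$, let $\sigma_f:{\cal V}_f\to{\cal V}_{o_p}$ be the composition of the maps $\psi_\alpha$ along $L_p$ from $f$ to $o_p$. By \eqref{onto} and \eqref{propagate}, its image is $V_{o_p}(\Omega_f)$. These images can only grow as $f$ moves forward along $L_p$. Let $J_p$ be the image of $\sigma_f$ for the first relation node $f$ of $L_p$.

The set $J_p$ is finite. Indeed, by Lemma~\ref{lem-tight}a), every $u\in\Omega$ and every node $j$ satisfy
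\[
\Pr\{V_j=V_j(u)\}=\Pr\{V_j=V_j(u)\mid U_{-j}=u_{-j}\}\ge\Pr\{U_j=u_j\}.
\]
Take $j=o_p$ and $u\in\Omega_f$, where $f$ is the first relation node of $L_p$. As $f\ne o_p$, we have $u_j=u^\circ_j$. So $V_{o_p}$ takes each value in $J_p$ with probability at least $\Pr\{U_j=u_j^\circ\}>0$.

The composition of the maps $\psi_\alpha$ along $\gamma_x^{pq}$ takes its values in $J_q$, because entry nodes precede relation nodes. Denote its restriction to $J_p$ by $x^{pq}:J_p\to J_q$. We claim that
\begin{equation}\label{triangle}
y^{qr}x^{pq}=z^{pr}\quad\mbox{whenever $\{p,q,r\}=\{1,2,3\}$ and $(x,y,z)\in R$}.
\end{equation}
Let $f=[p,q,r;x,y,z]$. The image of $\sigma_f$ contains $J_p$, so every element of $J_p$ equals $V_{o_p}(u)$ for some $u\in\Omega_f$. By \eqref{propagate}, both sides of \eqref{triangle} send this element to $V_{o_r}(u)$. This proves the claim.

Define $\rho_x=e^{21}x^{12}:J_1\to J_1$. Applying \eqref{triangle} to the triples that contain $e$, we get $\rho_x=e^{31}e^{23}x^{12}=e^{31}x^{13}$. For $(x,y,z)\in R$ it follows that
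\begin{equation}\label{action}
y^{12}\rho_x=y^{12}e^{31}x^{13}=y^{32}x^{13}=z^{12}.
\end{equation}
Composing with $e^{21}$ gives $\rho_y\rho_x=\rho_z$. The $\rho_x$ thus satisfy $R$ in the finite semigroup of all maps from $J_1$ to itself, and so $\rho_g=\rho_h$. By \eqref{action} for the triples $(g,e,g)$ and $(h,e,h)$,
\[
g^{12}=e^{12}\rho_g=e^{12}\rho_h=h^{12}.
\]
The common value $\omega=V_{o_1}(u')=V_{o_1}(u'')$ lies in $J_1$, because test nodes precede relation nodes. Now \eqref{propagate} for $\Delta_{t_g}$ and $\Delta_{t_h}$ yields $V_{o_2}(u')=g^{12}(\omega)=h^{12}(\omega)=V_{o_2}(u'')$.
\end{proof}

\begin{lemma}\label{lem-refute}
If $R$ holds and $g\ne h$ for some assignment of the letters in a finite semigroup, then the query \eqref{query} is linearly refutable.
\end{lemma}

\begin{proof}
Adjoin an identity to the semigroup, and let $F$ be the vector space over ${\rm GF}(2)$ that has the resulting monoid as a basis. Left multiplication gives linear maps $\lambda_x:F\to F$ with $\lambda_y\lambda_x=\lambda_z$ for $(x,y,z)\in R$, and $\lambda_g\ne\lambda_h$. Let $\lambda_\alpha$ be the identity if $\alpha$ is a path arc, and $\lambda_x$ if $\alpha$ is the cross arc into $[p,x,q]$.

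For a node $f$ of $L_p$ and any node $j$, define a linear map $\Lambda_{jf}:F\to F$. It is zero if $j\notin\Delta_f$. For $j\in\Delta_f$, put
\[
\Lambda_{jf}=\left\{\begin{array}{ll}
{\rm id} & \mbox{if }j\in L_p,\\
\lambda_g & \mbox{if }f=t_g\mbox{ and }j\in L_2,\\
\lambda_h & \mbox{if }f=t_h\mbox{ and }j\in L_2,\\
\lambda_x & \mbox{if }f=[p,q,r;x,y,z]\mbox{ and }j\in L_q,\\
\lambda_z & \mbox{if }f=[p,q,r;x,y,z]\mbox{ and }j\in L_r.
\end{array}\right.
\]
Since $\lambda_y\lambda_x=\lambda_z$, we have $\Lambda_{jf}=\lambda_\alpha\Lambda_{if}$ for every arc $\alpha=(i,j)$ of $\Delta_f$. For any family $u=(u_f)$ of vectors in $F$, define $v=\Lambda u$ by
\begin{equation}\label{vdef}
v_j=\sum_f\Lambda_{jf}u_f .
\end{equation}
Then for every arc $\alpha=(i,j)$,
\begin{equation}\label{varc}
v_j=\lambda_\alpha v_i+\sum_{f\in B_\alpha}(\Lambda_{jf}-\lambda_\alpha\Lambda_{if})u_f .
\end{equation}
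In both equations the coefficient of $u_j$ is the identity, because $\Lambda_{jj}={\rm id}$ and $i\notin\Delta_j$.

These equations express each element as a linear function of its parents in \eqref{parents}. For $v_j$, use \eqref{vdef} at the first node of a path, and \eqref{varc} for the path arc into $j$ otherwise. For $u_j$, solve \eqref{varc} for the cross arc into $j$ if $j$ is an entry node, and solve \eqref{vdef} otherwise. Taking the resulting coefficients as the maps $\theta$, we obtain a space ${\cal C}$ that contains every pair $(u,\Lambda u)$. In particular, ${\cal C}$ projects onto $F^{W_1}$.

To see that it projects onto $F^{W_2}$, it is enough to show that $\Lambda$ is injective. Let $\Lambda u=0$. For any node $j$, the equation just used for $v_j$ involves $u_f$ only if the final segment in which $\Delta_f$ meets the path of $j$ begins at $j$. This happens for $f=j$. For any other $f$, it requires that $j$ is an entry node and $f$ is not. Therefore $u_j=0$ for all nodes $j$ that are not entry nodes, and then also for all entry nodes.

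Finally, choose $\omega\in F$ with $\lambda_g\omega\ne\lambda_h\omega$. Let $u_{t_g}=u_{t_h}=\omega$, and let all other $u_f$ vanish. Then $v_{o_1}=\omega+\omega=0$, while $v_{o_2}=\lambda_g\omega+\lambda_h\omega\ne0$.
\end{proof}

Putting the lemmas together gives the last of our results.

\begin{theorem}\label{thm-six}
No algorithm decides whether two given disjoint CMIs and four given disjoint CIs imply a given disjoint elementary CI. This holds for discrete random variables with finite entropies, and also for random variables with finite alphabets. Consequently, $\Imp(m,k)$ is undecidable whenever $m\ge2$ and $m+k\ge6$.
\end{theorem}

\begin{proof}
From $(\Sigma,R,g,h)$, compute the system \eqref{parents}, the query \eqref{query}, and then the premises \eqref{six} and the conclusion $K'$. If $R$ implies $g=h$ in all finite semigroups, then by Lemmas~\ref{lem-true} and~\ref{lem-six} the implication holds for all distributions with finite entropies. If not, then by Lemmas~\ref{lem-refute} and~\ref{lem-six} it has a counterexample with finite alphabets. An algorithm for either class of distributions would thus contradict Proposition~\ref{prop-gur}. The last assertion holds because $\Imp(m,k)$ contains $\Imp(2,4)$ for the stated values of $m$ and $k$.
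\end{proof}

\section{Conclusion and Discussion}\label{sec-conc}

We have extended the characterization of implication in \cite{GYG} from one CMI to two, and have shown that no effective extension to six exists. We close with two remarks on the scope of these results.
\begin{itemize}
\item One CMI together with any fixed number of CIs gives a problem solvable in polynomial time, while two CMIs and four CIs give an undecidable one. The only pairs $(m,k)$ whose decidability is not settled here are the nine with $m\ge2$ and $3\le m+k\le5$. By Theorem~\ref{thm-size}, none of them can be handled by a finite list of counterexamples padded with constants.
\item Finiteness of the entropies enters the proof of Theorem~\ref{thm-six} in an essential way through \eqref{tight}. We make no claim about that theorem for variables of infinite entropy or for nondiscrete variables.
\end{itemize}

\appendix
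\section*{A CMI as a Set of Elementary CIs}

We prove Proposition~\ref{prop-elem}. Let $K'=(C;\II;P_1,\ldots,P_l)$, put $A_j=P_1\cup\cdots\cup P_{j-1}$, and fix a linear order on $N$. For $2\le j\le l$, $a\in A_j$, and $b\in P_j$, let
\[
D_{ab}=C\cup\{a'\in A_j:\ a'<a\}\cup\{b'\in P_j:\ b'<b\}.
\]
Let ${\cal E}(K')$ consist of all these $(a,b|D_{ab})$, together with $(a,a|C)$ for $a\in\II$. There are at most $|N|^2$ of them. Those of the second kind say that $X_\II$ is a function of $X_C$. By the chain rules for entropy and mutual information,
\[
\sum_{j=1}^lH(X_{P_j}|X_C)-H(X_{P_1},\ldots,X_{P_l}|X_C)
=\sum_{j=2}^lI(X_{A_j};X_{P_j}|X_C)
=\sum_{j=2}^l\sum_{a\in A_j}\sum_{b\in P_j}I(X_a;X_b|X_{D_{ab}}).
\]
The left side vanishes exactly when the blocks are mutually independent given $X_C$. Every term on the right is nonnegative, so this happens exactly when all the CIs of the first kind are valid.

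\begin{thebibliography}{11}

\bibitem{GYG}
L.~Guo, R.~W. Yeung, and T.~Guo, ``Characterizations of conditional mutual independence: Equivalence and implication,'' arXiv:2602.08279, 2026.

\bibitem{GPP}
D.~Geiger, A.~Paz, and J.~Pearl, ``Axioms and algorithms for inferences involving probabilistic independence,'' {\it Inform. and Comput.}, vol.~91, pp.~128--141, 1991.

\bibitem{GP}
D.~Geiger and J.~Pearl, ``Logical and algorithmic properties of conditional independence and graphical models,'' {\it Ann. Statist.}, vol.~21, pp.~2001--2021, 1993.

\bibitem{YLY}
R.~W. Yeung, T.~T. Lee, and Z.~Ye, ``Information-theoretic characterizations of conditional mutual independence and Markov random fields,'' {\it IEEE Trans. Inf. Theory}, vol.~48, pp.~1996--2011, 2002.

\bibitem{Studeny}
M.~Studen\'y, ``Semigraphoids are two-antecedental approximations of stochastic conditional independence models,'' in {\it Proc. 10th Conf. Uncertainty in Artificial Intelligence}, 1994.

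\bibitem{Matus}
F.~Mat\'u\v{s}, ``Towards classification of semigraphoids,'' {\it Discrete Math.}, vol.~277, pp.~115--145, 2004.

\bibitem{Li23}
C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' {\it IEEE Trans. Inf. Theory}, vol.~69, 2023; arXiv:2205.11461.

\bibitem{KY}
L.~K\"uhne and G.~Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465, 2022.

\bibitem{Li24}
C.~T. Li, ``A pair of Bayesian network structures has undecidable conditional independencies,'' arXiv:2405.07107, 2024.

\bibitem{Herrmann}
C.~Herrmann, ``On the undecidability of implications between embedded multivalued database dependencies,'' {\it Inform. and Comput.}, vol.~122, pp.~221--235, 1995.

\bibitem{Gurevich}
Y.~Gurevich, ``The word problem for some classes of semigroups'' (in Russian), {\it Algebra i Logika}, vol.~5, pp.~25--35, 1966.

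\end{thebibliography}

\end{document}
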